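# Which Losses Can Evaluate Behavioral Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss function for evaluating behavioral models should reward clear improvements and be easy to interpret. D'Eon, Greenwood, Leyton-Brown, and Wright expressed these goals as five axioms and proved that diagonal bounded Bregman divergences (DBBDs) satisfy them. We replace this sufficient condition with a classification of every Bregman divergence that satisfies the axioms, assuming neither differentiability nor symmetry. With four or more actions, the divergence must be diagonal, up to a penalty on deterministic predictions; with three, it need not be. We also show that the five axioms do not force a loss to be a Bregman divergence, refuting a characterization stated by the same authors. We repair that characterization by requiring propriety when participants differ from one another. Together with continuity and anonymity, the resulting axioms hold exactly for the DBBDs, unless there are three actions.

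## 1 Introduction

Interpretable models of human behavior rarely fit experimental data perfectly. A researcher must therefore compare imperfect predictions, and the winner can depend on the loss function. To guide this choice, d'Eon et al. (2024) proposed five axioms. Their main theorem says that every *diagonal bounded Bregman divergence* (DBBD), such as squared L2 error, satisfies all five. They also asked how further axioms, such as indifference to the names of actions, would narrow the possibilities.

A sufficient condition cannot tell a researcher whether some other loss would do equally well. Are DBBDs the only option?

We answer in three steps. First, we classify the Bregman divergences that satisfy the axioms. With two actions, all real-valued ones do. With three, one monotonicity condition is necessary and sufficient. With four or more, the divergence must be a sum of one-dimensional divergences, plus an optional penalty on deterministic predictions.

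Second, we ask when a loss must be a Bregman divergence at all. D'Eon et al. state that their axioms imply this under a mild differentiability condition, but we give a counterexample that is a polynomial of degree four. Such examples are plentiful: with at least three actions, the polynomial losses satisfying the axioms span a subspace of asymptotically full dimension. For continuous losses, we recover the Bregman form from an axiom that we call *heterogeneous propriety*.

Third, we combine these results into an exact axiomatization of DBBDs for every number of actions other than three. The spherical score shows that this exception is real.

*The elicitation view: order sensitivity.* The closest precedent for our classification is that componentwise order-sensitive scores are additively separable, under suitable conditions (Lambert, Pennock, and Shoham 2008; Fissler and Ziegel 2019). There, one component of a report can move while the others stay fixed. On the simplex it cannot, and separability is false for three actions. Csiszár (1991) derived separable Bregman distances from different axioms, concerning projection onto linear constraints. Jiao et al. (2014) found small-alphabet exceptions in other characterizations of divergences.

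*The forecaster's view: propriety.* Losses that elicit a mean over a convex class of distributions are essentially Bregman divergences (Savage 1971; Banerjee, Guo, and Wang 2005; Abernethy and Frongillo 2012). However, the laws of i.i.d. datasets do not form a convex class. Multiple i.i.d. observations are known to permit new losses (Casalaina-Martin et al. 2017), including unbiased estimators of polynomial divergences (Frongillo, Kimpara, and Waggoner 2022). Those estimators are tailored to the sample size. Our polynomial counterexamples also exploit multinomial moments, but they use one formula for all sample sizes and satisfy all five axioms.

## 2 Setup and Existing Results

There are $d\ge2$ actions, $A=\{1,\dots,d\}$. Let $\Delta$ be the simplex of distributions on $A$, with vertices $e_a$; interiors are always relative. A dataset is a tuple $y\in A^n$ for some $n\ge1$, and $\bar p(y)$ is its empirical distribution. The empirical distributions are exactly the rational points of $\Delta$.

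A loss assigns a real number $L(f,y)$ to each prediction $f\in\Delta$ and dataset $y$. We often abbreviate $\bar p(y)$ to $q$, and write $L(f,a)$ for the loss on the single observation $a$. The derivative in the direction $e_i-e_j$ is denoted $\partial_{ij}$.

**Definition 2.1 (Bregman loss).** Let $B:\Delta\to\mathbb R$ be strictly convex, and let $s(f)\in\mathbb R^d$ be a subgradient of $B$ at each $f\in\Delta$. Put
$$D(p,f)=B(p)-B(f)-s(f)\cdot(p-f).$$
We call $L(f,y)=D(\bar p(y),f)$ a *Bregman loss*.

Strict convexity gives $D(p,f)>0$ for $p\ne f$. Adding a multiple of $(1,\dots,1)$ to $s(f)$ does not affect $D$, so only the following differences matter:
$$\sigma_{ij}(f):=s_i(f)-s_j(f)=B(e_i)-B(e_j)-L(f,i)+L(f,j).\tag{1}$$

**Definition 2.2 (d'Eon et al. 2024).** A *DBBD* is a Bregman loss with $B(x)=\sum_a b(x_a)$ and $s_a(f)=b'(f_a)$, for a convex, continuously differentiable $b:[0,1]\to\mathbb R$.

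As for every Bregman loss, we require $B$ to be strictly convex on $\Delta$. Theorem 4.6 of d'Eon et al. states that each DBBD satisfies the five axioms recalled next.

## 3 Formalizing the Requirements

We say that $f$ is *between* $g$ and $p$ if every $f_a$ lies in the closed interval with endpoints $g_a$ and $p_a$. If also $f\neq g$, we write $f\succ_p g$.

***The original axioms.*** We call a loss *admissible* if it satisfies these axioms of d'Eon et al.

- **Sample Pareto-Alignment (SPA).** If $f\succ_{\bar p(y)}g$, then $L(f,y)<L(g,y)$.
- **Distributional Pareto-Alignment (DPA).** If $f\succ_p g$, then $\mathbb E_{y\sim p^n}L(f,y)<\mathbb E_{y\sim p^n}L(g,y)$ for every $n$.
- **Empirical Distribution Sufficiency (EDS).** The loss depends on $y$ only through $\bar p(y)$.
- **Counterfactual Pareto-Regularity (CPR).** If $y,y'$ have equal size and $\bar p(y)\succ_f\bar p(y')$, then $L(f,y)<L(f,y')$.
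- **Zero Minimum (ZM).** $L(\bar p(y),y)=0$ for every $y$.

SPA implies *sample propriety*: $\bar p(y)$ uniquely minimizes $L(\cdot,y)$. DPA implies *distributional propriety*: $p$ uniquely minimizes the expected loss under $p^n$.

***Additional axioms.*** Suppose an experimenter recruits ten students and ten professionals. Their choices may be independent without being identically distributed. A model of aggregate behavior should then be rewarded for predicting the group's average.

**Axiom (Heterogeneous Propriety (HP)).** *If $y_1,\dots,y_n$ are independent, with distributions $p^{(1)},\dots,p^{(n)}\in\Delta$, then $f=\frac1n\sum_m p^{(m)}$ uniquely minimizes $\mathbb E\,L(f,y)$.*

HP contains both earlier notions of propriety. Identical participants give distributional propriety, and deterministic participants give sample propriety. Our last two axioms are standard.

**Axiom (Continuity (C)).** *For every $y$, the function $L(\cdot,y)$ is continuous on $\Delta$.*

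**Axiom (Anonymity (AN)).** *Applying the same permutation of $A$ to the prediction and the observations leaves the loss unchanged.*

## 4 Generalized Diagonal Divergences

We begin with the original axioms alone. They leave room to enlarge the DBBDs in three ways: each action may have its own convex function, these functions may have kinks, and deterministic predictions may pay extra for their errors.

**Definition 4.1 (Generalized diagonal divergence (GDD)).** Let $\beta_1,\dots,\beta_d:[0,1]\to\mathbb R$ be nondecreasing, and put $b_a(x)=\int_0^x\beta_a$. Suppose that $\sum_a b_a(x_a)$ is strictly convex on $\Delta$, and let $c_{jk}\ge0$ for $j\ne k$. The associated *GDD* is
$$L(f,y)=\sum_a\big[b_a(q_a)-b_a(f_a)-\beta_a(f_a)(q_a-f_a)\big]+\sum_{j\ne k}c_{jk}\,\mathbf 1_{\{f=e_j\}}\,q_k .$$

Our main result shows that, from four actions onward, there is no further freedom.

**Theorem 4.2.** *Every GDD is an admissible Bregman loss. Moreover, let $L$ be any Bregman loss.*

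1. *If $d=2$, then $L$ is admissible.*
2. *If $d=3$, then $L$ is admissible if and only if*
$$\sigma_{ik}\big(f+t(e_i-e_j)\big)\ge\sigma_{ik}(f)\tag{T}$$
*for all distinct $i,j,k$, all $f\in\Delta$ with $f_i+f_k>0$, and all $0<t\le f_j$.*
3. *If $d\ge4$, then $L$ is admissible if and only if it is a GDD.*

*For every $d$, either SPA or DPA alone implies that $L$ is admissible. If $L$ satisfies C, so does CPR alone.*

The proof is in Appendix A. Its key step turns alignment into a Pythagorean inequality, which forces $\sigma_{kl}(f)$ to depend only on $(f_k,f_l)$ whenever this pair is nonzero. With three actions, this is no restriction. With four, it is a functional equation whose solutions are diagonal.

For smooth $B$ and $s=\nabla B$, condition (T) reads $\partial_{ij}\partial_{ik}B\ge0$. Up to sign, these are continuous versions of the rhombus inequalities that define hives (Knutson and Tao 1999).

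Next, we derive the Bregman form from axioms.

**Theorem 4.3.** *A loss satisfying C is a Bregman loss if and only if it satisfies HP, EDS, and ZM.*

Intuitively, moving two participants' distributions in opposite directions leaves the optimal prediction unchanged. This prevents interactions between observations from affecting any comparison of predictions. Combining the two theorems yields a converse to the main theorem of d'Eon et al.

**Theorem 4.4.** *Let $d\ne3$. A loss is a DBBD if and only if it is admissible and satisfies HP, C, and AN.*

Both proofs are in Appendix B.

## 5 Evaluating the Hypotheses

We now show that Theorem 4.4 needs both its restriction on $d$ and the HP axiom.

*Three actions.* A familiar score changes status as the number of actions grows.

**Example 5.1.** Taking $B(x)=\|x\|_2$ gives the divergence of the spherical score,
$$L(f,y)=\|q\|_2-\frac{f\cdot q}{\|f\|_2}.$$
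It satisfies HP, C, and AN. For $d=3$,
$$\partial_{ij}\partial_{ik}B(x)=\frac{x_j^2-x_jx_k+x_k^2+x_ix_j+x_ix_k}{\|x\|_2^3}\ge0,$$
so it is admissible.

It is not a GDD. Otherwise, fixing an interior $f$ would show that $B-\sum_a b_a$ is affine on the rational points of $\Delta$, and hence everywhere. The mixed third difference along $e_1-e_2$, $e_2-e_3$, and $e_3-e_1$ annihilates every function of a single coordinate. However,
$$\partial_{12}\partial_{23}\partial_{31}B(x)=\frac{3(x_1-x_2)(x_2-x_3)(x_3-x_1)}{\|x\|_2^5}\not\equiv0.$$
This last calculation holds for all $d\ge3$. By Theorem 4.2, the spherical divergence is therefore admissible exactly when $d\le3$.

*Identical participants.* Say that $L$ is of *Bregman type* if, for each $n$ and all interior $f,g$, the difference $L(f,y)-L(g,y)$ is an affine function of $\bar p(y)$ on $A^n$. This covers Bregman divergences even if the generator varies with $n$ and a function of the data is added.

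**Example 5.2.** For $d=3$, let $w=f-\bar p(y)$ and
$$L(f,y)=\|w\|_2^2+\tfrac14\big(f_1^2w_2w_3+f_2^2w_1w_3+f_3^2w_1w_2\big).$$
This loss is smooth and anonymous, and Appendix C verifies that it is admissible. When $q_3=0$, the difference $L(f,y)-L(g,y)$ equals $\frac14(f_3^2-g_3^2)q_1q_2$ plus an affine function of $q$. Thus $L$ is not of Bregman type, as datasets of size two already show.

This contradicts the "only if" direction of Theorem 4.4 of d'Eon et al., formally stated as their Theorem A.3. Their proof treats a mixture of i.i.d. laws as the i.i.d. law of the mixture, which is not valid for $n\ge2$. Their theorem that DBBDs are admissible does not use this direction and is unaffected.

The example belongs to a large family. Let $P_K$ be the space of polynomial functions $\delta(f,q)$ on $\Delta\times\Delta$ of degree at most $K$, viewed as losses. For fixed $d$, its dimension is $\Theta(K^{2d-2})$.

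**Theorem 5.3.**

1. *Fix $d\ge3$. The admissible losses in $P_K$ span a subspace of dimension $(1-O(1/K))\dim P_K$. For all large $K$, some anonymous admissible loss in $P_K$ is neither of Bregman type nor of the form $\sum_a\ell_a(f_a,q_a)$.*
2. *For $d=2$, some anonymous admissible loss is infinitely differentiable in $(f,q)$ but is not of Bregman type.*

The proof is in Appendix C. The idea behind the first part is that squared L2 error satisfies the axioms with room to spare, except on sets of codimension two. Few linear constraints are needed to make a perturbation harmless on those sets.

## 6 Conclusions

We have determined exactly which Bregman divergences satisfy the axioms of d'Eon et al. With at least four actions, diagonality is necessary, apart from penalties on deterministic predictions. The Bregman form itself does not follow from those axioms, even for smooth losses. A researcher who also accepts heterogeneous propriety, continuity, and anonymity is left with precisely the DBBDs, except in settings with three actions.

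*Limitations and Future Work.* We do not classify the admissible losses that are not Bregman divergences. Theorem 5.3 shows that they need not even be separable. It would also be useful to know what Theorem 4.3 becomes without continuity. Finally, our axioms permit many choices of $b$, so selecting one loss requires a further principle, such as the neutrality axiom of Selten (1998).

# Appendices

- Appendix A classifies the admissible Bregman losses.
- Appendix B derives the Bregman form from HP and characterizes DBBDs.
- Appendix C constructs admissible losses that are not of Bregman type.

## A Proof of Theorem 4.2

A *transfer* from $j$ to $i$ replaces $x$ by $x+t(e_i-e_j)$, where $t>0$. We use two elementary facts about a triple with $f\succ_p g$.

**(F1)** One can pass from $g$ to $f$ by finitely many transfers, staying between $g$ and $f$. Each transfer goes from some $j$ with $g_j>f_j\ge p_j$ to some $i$ with $g_i<f_i\le p_i$. To do so, repeatedly move mass from a coordinate above its target to one below, until one of them reaches its target.

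**(F2)** If $x\in\Delta$ is between $g$ and $f$, then $x+p-f\in\Delta$. Indeed, if $p_a<f_a$, then $g_a\ge x_a\ge f_a$, so $x_a+p_a-f_a\ge0$. The other coordinates are clearly nonnegative.

We also use the standard identities
$$D(p,g)=D(p,f)+D(f,g)+(s(f)-s(g))\cdot(p-f),\tag{2}$$
$$D(f,g)+D(g,f)=(s(f)-s(g))\cdot(f-g).\tag{3}$$

**Lemma A.1.** *For a Bregman loss, each of SPA, DPA, and admissibility is equivalent to*
$$(s(f)-s(g))\cdot(p-f)\ge0\quad\text{whenever $f$ is between $g$ and $p$.}\tag{P}$$
*Under C, CPR is also equivalent to (P).*

*Proof.* **(P) implies admissibility.** EDS and ZM are immediate. By (2), $f\succ_pg$ implies $D(p,g)>D(p,f)$, which gives SPA. Since $D(\cdot,g)-D(\cdot,f)$ is affine, it also gives DPA. If $q\succ_fq'$, then (2) and (P) yield $D(q',f)\ge D(q',q)+D(q,f)>D(q,f)$, which gives CPR.

**SPA or DPA implies (P).** We first show that
$$f\succ_pg\implies D(p,g)\ge D(p,f).\tag{4}$$
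Under DPA, this follows from the affinity just noted. Under SPA, it holds for rational $p$. Fix $f\ne g$, and let $I=\{a:f_a>g_a\}$ and $J=\{a:f_a<g_a\}$. The relevant $p$ form the polytope
$$Q=\{p\in\Delta: p_a\ge f_a\text{ on }I,\ \ p_a\le f_a\text{ on }J\}.$$
If $\sum_{a\in I}f_a=1$, then $Q=\{f\}$ and (4) is trivial. Otherwise, consider the face of $\Delta$ on which $p_a=0$ for all $a\in J$ with $f_a=0$. It contains $Q$, and $Q$ has an interior point in it: halve $f_a$ for each $a\notin I$, and spread the freed mass evenly over $A\setminus J$. Rational points are therefore dense in $Q$, and (4) follows by affinity.

Now let $f\succ_pg$, $u=p-f$, and $x^r=g+\frac rN(f-g)$ for $0\le r\le N$. By (F2), $x^{r+1}+u\in\Delta$. Also, $x^{r+1}$ is between $x^r$ and $x^{r+1}+u$. Applying (4), (2), and (3) gives
$$0\le D(x^{r+1},x^r)+\big(s(x^{r+1})-s(x^r)\big)\cdot u\le\big(s(x^{r+1})-s(x^r)\big)\cdot\Big(u+\frac{f-g}N\Big).$$
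Summing over $r$ and letting $N\to\infty$ proves (P).

**CPR and C imply (P).** By (1), every $\sigma_{ij}$ is continuous. The triples in (P) form a finite union of rational polytopes, so it suffices to treat rational triples with $p\ne f$. For rational $t\in(0,1]$, put $p^t=f+t(p-f)$. Then $f\succ_gp^t$, so CPR and (2) give
$$0<D(p^t,f)+t\,(s(f)-s(g))\cdot(p-f).$$
By (3) and continuity, $D(p^t,f)=o(t)$. Divide by $t$ and let $t\to0$. ∎

**Lemma A.2.** *Let $d\ge3$ and assume (P). Then (T) holds. Moreover, $\sigma_{kl}(f)=\sigma_{kl}(g)$ whenever $k\neq l$ and $(f_k,f_l)=(g_k,g_l)\ne(0,0)$.*

*Proof.* For (T), let $g=f+t(e_i-e_j)$. If $f_k>0$, then $g$ is between $f$ and $g+f_k(e_i-e_k)\in\Delta$. If $f_i>0$, then $f$ is between $g$ and $f+f_i(e_k-e_i)\in\Delta$. In either case, (P) gives $\sigma_{ik}(g)\ge\sigma_{ik}(f)$.

For the second claim, suppose without loss of generality that $f_k>0$, and put $u=f_k(e_l-e_k)$. Then $f$ is between $g$ and $f+u$, while $g$ is between $f$ and $g+u$. Two applications of (P) give $(s(f)-s(g))\cdot u=0$. ∎

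*Proof of Theorem 4.2.* Lemma A.1 gives the theorem's last two sentences and lets us replace admissibility with (P).

**GDDs are admissible.** A GDD is the Bregman loss with $B=\sum_ab_a$ and
$$s_k(f)=\beta_k(f_k)-\sum_{j\ne k}c_{jk}\mathbf 1_{\{f=e_j\}}.\tag{5}$$
This is a subgradient because the formula in Definition 4.1 is nonnegative for every $q\in\Delta$.

Let $f\succ_pg$. If $f=e_j$, then $g_j<1$ forces $p=f$, and (P) is trivial. Otherwise, the left side of (P) is
$$\sum_a\big(\beta_a(f_a)-\beta_a(g_a)\big)(p_a-f_a)+\sum_{j\ne k}c_{jk}\mathbf 1_{\{g=e_j\}}(p_k-f_k).$$
The first sum is nonnegative by monotonicity. The second is nonnegative because $g_k=0$ implies $p_k\ge f_k$.

**Two actions.** If $f\succ_pg$, then $p-f$ is a nonnegative multiple of $f-g$. Hence (3) implies (P).

**Three actions.** Necessity of (T) is Lemma A.2. For sufficiency, let $f\succ_pg$ and $u=p-f\ne0$. Consider a transfer $x\to x'$ from $j$ to $i$ supplied by (F1), and let $k$ be the third action. Put $w=s(x')-s(x)$. Summing over transfers, it suffices to prove $w\cdot u\ge0$.

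We have $u_i\ge0\ge u_j$, and $x'+u\in\Delta$ by (F2). Since $u\ne0$, this rules out $x'=e_i$. Thus (T) applies to the reverse transfer and gives $w_k\ge w_j$. Also, $w_i\ge w_j$ by (3). If $u_k\ge0$, then
$$w\cdot u=(w_i-w_j)u_i+(w_k-w_j)u_k\ge0.$$
If $u_k<0$, then $x_k=x'_k>0$, so (T) gives $w_i\ge w_k$. In this case,
$$w\cdot u=(w_i-w_k)u_i+(w_j-w_k)u_j\ge0.$$

**Four or more actions.** Assume (P). We construct the GDD in four steps.

*Step 1: the coordinate functions.* By Lemma A.2, we may write $\sigma_{kl}(f)=\phi_{kl}(f_k,f_l)$ whenever $f_k+f_l>0$. Let $k,l,m$ be distinct, $x\ge0$, and $v,z>0$, with $x+v+z\le1$. A fourth action can absorb the remaining mass, so some $f$ has $(f_k,f_l,f_m)=(x,v,z)$. Therefore
$$\phi_{kl}(x,v)-\phi_{km}(x,z)=\phi_{ml}(z,v).\tag{6}$$
For $x\in[0,1)$, choose $m\ne k$ and $0<z<1-x$, and set
$$\beta_k(x)=\phi_{km}(x,z)-\phi_{km}(0,z).$$
The right side of (6) does not involve $x$. Hence two choices $(l,v)$ and $(m,z)$ give the same value if $l\ne m$ and $x+v+z\le1$. Since $d\ge4$, any two choices can be compared in this way with a third that uses a different action and a sufficiently small mass. So $\beta_k$ is well defined.

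*Step 2: the subgradient away from vertices.* If $f_m>0$ and $f_k+f_m<1$, Step 1 gives
$$\sigma_{km}(f)-\beta_k(f_k)+\beta_m(f_m)=h_{km}(f_m),$$
where $h_{km}(z)=\phi_{km}(0,z)+\beta_m(z)$. Exchanging $k$ and $m$ shows that $h_{km}(z)=-h_{mk}(x)$ whenever $x,z>0$ and $x+z<1$. Any two values of $z$ can be paired with the same small $x$, so $h_{km}$ is constant on $(0,1)$.

Evaluating at the uniform distribution $f^\circ$ identifies this constant as $\gamma_k-\gamma_m$, where $\gamma_a=s_a(f^\circ)-\beta_a(1/d)$. After replacing each $\beta_a$ with $\beta_a+\gamma_a$, we have
$$\sigma_{km}(f)=\beta_k(f_k)-\beta_m(f_m)\tag{7}$$
whenever $f_m>0$ and $f_k+f_m<1$.

If $f$ is not a vertex, the pairs meeting these conditions connect all of $A$. Indeed, if its support has at least three elements, join one of them to every other action. If its support is $\{i,j\}$, join both $i$ and $j$ to every action outside the support. Thus (7) holds for all pairs at every non-vertex.

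*Step 3: monotonicity and the vertices.* Let $0\le x<x'<1$. Apply (T) with $(f_i,f_j,f_k)=(x,x'-x,1-x')$ and $t=x'-x$. Neither endpoint is a vertex, so (7) gives $\beta_i(x')\ge\beta_i(x)$.

Next, for distinct $j,k,l$ and $0<x<1$, apply (T) to the transfer from $xe_j+(1-x)e_l$ to $e_j$. This gives
$$\sigma_{jk}(e_j)\ge\sigma_{jk}\big(xe_j+(1-x)e_l\big)=\beta_j(x)-\beta_k(0).\tag{8}$$
Hence $\beta_j(1):=\lim_{x\uparrow1}\beta_j(x)$ is finite, and
$$c_{jk}:=\sigma_{jk}(e_j)-\beta_j(1)+\beta_k(0)\ge0.$$
Now (5) holds at every $f$, up to a multiple of $(1,\dots,1)$.

*Step 4: the generator.* A convex function on a closed interval with a finite subgradient at every point is an integral of any selection of its subgradients. Applying this along segments of $\Delta$, whose inner points are never vertices, shows that $B-\sum_ab_a$ is constant. In particular, $\sum_ab_a$ is strictly convex on $\Delta$, and $L$ is a GDD. ∎

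## B Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* A Bregman loss satisfies EDS and ZM. If $p=\mathbb E\,\bar p(y)$, then $\mathbb E[L(f,y)-L(p,y)]=D(p,f)$, which gives HP.

Conversely, assume C, HP, EDS, and ZM. For $n\ge2$, define a multilinear form on $(\mathbb R^d)^n$ by
$$R_f\big(p^{(1)},\dots,p^{(n)}\big)=\sum_{y\in A^n}L(f,y)\prod_mp^{(m)}_{y_m}.$$
It is symmetric by EDS.

**Interactions do not depend on the prediction.** We claim that $R_f(v,v,r)$ is independent of $f$ whenever $\sum_av_a=0$ and $r=(p^{(3)},\dots,p^{(n)})\in(\mathbb R^d)^{n-2}$.

Fix an interior point of $\Delta$, and put $\pi(f)=\frac12\big(nf-\sum_{m\ge3}p^{(m)}\big)$. After scaling $v$ down, we can choose a convex neighborhood $U$ of this point such that $\pi(f)\pm v\in\Delta$ for all $f\in U$ and $r\in U^{n-2}$. Fix such an $r$. For $x,x'\in U$, let
$$M=R_{x'}(\cdot,\cdot,r)-R_x(\cdot,\cdot,r),\qquad\omega=\max_{y\in A^n}|L(x',y)-L(x,y)|.$$
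For $w\in\{0,v\}$, HP gives
$$M\big(\pi(x)+w,\pi(x)-w\big)\ \ge\ 0\ \ge\ M\big(\pi(x')+w,\pi(x')-w\big).$$
Since $|M(\alpha,\alpha')|\le\omega\|\alpha\|_1\|\alpha'\|_1$, the outer expressions differ by at most $n\omega\|x'-x\|_1$. The left expression therefore lies in $[0,n\omega\|x'-x\|_1]$ for both choices of $w$. Its two values differ by $M(v,v)$, so
$$|R_{x'}(v,v,r)-R_x(v,v,r)|\le n\omega\|x'-x\|_1.$$

Sum this bound over a partition of any segment in $U$. As the mesh tends to zero, so does the largest $\omega$, by uniform continuity. Thus $R_f(v,v,r)$ is constant for $f\in U$. As $U$ spans $\mathbb R^d$, multilinearity extends this to every $r$. The function is then locally constant on the interior of $\Delta$, and C proves the claim.

**Differences of losses are affine.** By polarization, $R_f(v,v',r)$ is independent of $f$ for any two zero-sum vectors $v,v'$. Let $F(y)=L(f,y)-L(g,y)$. Taking $v,v'$ to be differences of vertices shows that the effect on $F$ of changing $y_1$ does not depend on $y_2$. By symmetry, it depends on no other observation and is the same in every position. So $F$ is affine in $\bar p(y)$ on $A^n$, as it trivially is when $n=1$.

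Evaluating on unanimous datasets and using EDS, we obtain
$$L(f,y)-L(g,y)=\sum_aq_a\big(L(f,a)-L(g,a)\big).$$
Set $s_a(f)=-L(f,a)$ and $B(p)=s(p)\cdot p$. Taking $g=q$ and using ZM gives $L(f,y)=B(q)-s(f)\cdot q$. Finally, HP with $n=1$ says that $B(p)>s(f)\cdot p$ for $p\ne f$. Hence $B$ is strictly convex, $s$ is a subgradient, and $L$ is their Bregman loss. ∎

*Proof of Theorem 4.4.* A DBBD satisfies C and AN by definition, and the other axioms by Theorems 4.2 and 4.3. Conversely, the axioms make $L$ a Bregman loss by Theorem 4.3, and each $\sigma_{ij}$ is continuous by (1).

If $d=2$, then $h(x)=B(x,1-x)$ is continuously differentiable, and $L$ is the divergence of $h$ evaluated at $(q_1,f_1)$. By AN, it also equals this divergence at $(q_2,f_2)$. Averaging shows that $L$ is the DBBD with $b=h/2$.

If $d\ge4$, take the GDD constructed in Appendix A. Varying $f_k$ in (7) with $f_m$ small and fixed shows that $\beta_k$ is continuous on $[0,1)$. It is continuous at $1$ by construction. Letting $x\uparrow1$ in (8) gives $c_{jk}=0$. For distinct $k,l,m$ and $0<x<1$,
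$$\beta_k(x)-\beta_k(0)=\sigma_{km}\big(xe_k+(1-x)e_m\big)-\sigma_{km}\big(xe_l+(1-x)e_m\big).$$
By (1), the right side is a signed sum of four values of $L$. By AN, it does not depend on the labels $k,l,m$. Thus the $\beta_k$ differ only by constants, which cancel from the loss, and $L$ is the DBBD with $b=b_1$. ∎

## C Proofs for Section 5

For $\delta\in P_K$, define $\delta_n(f,q)=\mathbb E_{y\sim q^n}\,\delta(f,\bar p(y))$. A superscript on $\partial_{ij}$ indicates which argument is differentiated.

**Lemma C.1.** *Suppose that $\delta(q,q)=0$ for all $q$. Suppose also that, for all $n$ and $i\ne j$, each of $\partial^f_{ij}\delta$, $\partial^q_{ij}\delta$, and $\partial^f_{ij}\delta_n$ is bounded in absolute value on $\Delta\times\Delta$ by $\kappa\rho_{ij}$, where*
$$\rho_{ij}=|f_i-q_i|+|f_j-q_j|.$$
*Then $\|f-q\|_2^2+\varepsilon\delta(f,q)$ is admissible whenever $|\varepsilon|\kappa<2$.*

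*Proof.* EDS and ZM are immediate. By (F1), it suffices to check the other axioms along a transfer from $j$ to $i$ that moves one argument toward the other in both coordinates. Along such a transfer, $\|f-q\|_2^2$ has derivative $-2\rho_{ij}$, and $\rho_{ij}>0$ before the endpoint. The perturbation contributes at most $|\varepsilon|\kappa\rho_{ij}$, so the loss strictly decreases. This proves SPA and CPR. The same argument with $\delta_n$ proves DPA, because the expected squared error under $q^n$ is $\|f-q\|_2^2$ plus a term independent of $f$. ∎

*Verification of Example 5.2.* Let $\delta=f_1^2w_2w_3+f_2^2w_1w_3+f_3^2w_1w_2$, where $w=f-q$. Distinct empirical frequencies have covariance $-q_iq_j/n$ under $q^n$, so
$$\delta_n=\delta-\tfrac1n\big(f_1^2q_2q_3+f_2^2q_1q_3+f_3^2q_1q_2\big).$$
By symmetry, we need only consider the pair $(1,2)$. We compute
$$\begin{aligned}
\partial^q_{12}\delta&=(f_1^2-f_2^2)w_3+f_3^2(w_1-w_2),\\
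\partial^f_{12}\delta&=-\partial^q_{12}\delta+2w_3(f_1w_2-f_2w_1),\\
\partial^f_{12}\delta_n&=\partial^f_{12}\delta-\tfrac2nq_3(w_1q_2-w_2q_1).
\end{aligned}$$
Since $|w_3|\le\min(1,\rho_{12})$, these are bounded in absolute value by $2\rho_{12}$, $4\rho_{12}$, and $6\rho_{12}$. Lemma C.1 applies with $\kappa=6$ and $\varepsilon=1/4$. ∎

*Proof of Theorem 5.3, part 1.* Let $K\ge3$, and regard polynomials as functions on the affine hull of $\Delta\times\Delta$, which has dimension $2d-2$.

**Reducing to finitely many constraints.** Multinomial counts $N_a$ satisfy $\mathbb E\prod_a(N_a)_{k_a}=(n)_{\sum_a k_a}\prod_aq_a^{k_a}$, where $(x)_k$ is a falling factorial. Expanding powers into falling factorials gives
$$\delta_n=\sum_{r=0}^Kn^{-r}\,T_r\delta\qquad(n\ge1),$$
where the $T_r:P_K\to P_K$ are linear maps independent of $n$, and $T_0$ is the identity.

Since $d\ge3$, the affine subspace $Z_{ij}=\{f_i=q_i,\ f_j=q_j\}$ has codimension two. Let $V_K$ consist of the $\delta\in P_K$ that vanish on $\{f=q\}$ and for which
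$$\partial^q_{ij}\delta,\quad\partial^f_{ij}T_0\delta,\quad\dots,\quad\partial^f_{ij}T_K\delta$$
all vanish on $Z_{ij}$, for every $i<j$. Counting linear constraints,
$$\operatorname{codim}V_K\le\binom{K+d-1}{d-1}+\binom d2(K+2)\binom{K+2d-4}{2d-4}=O(K^{2d-3}).$$

A polynomial vanishing on $Z_{ij}$ is a polynomial combination of $f_i-q_i$ and $f_j-q_j$. It is therefore bounded by a multiple of $\rho_{ij}$ on $\Delta\times\Delta$. As $n^{-r}\le1$, every $\delta\in V_K$ meets the hypothesis of Lemma C.1 for some $\kappa$. Both $\|f-q\|_2^2$ and $\|f-q\|_2^2+\varepsilon\delta$ are then admissible for small $\varepsilon>0$. So the span of the admissible losses contains $V_K$, which proves the dimension claim.

**Avoiding both special forms.** The power sums of degrees $2,\dots,d$ in $f$ and in $q$ are $2d-2$ anonymous polynomials that are algebraically independent on $\Delta\times\Delta$. Their products with at most $K/d$ factors span a space of dimension $\Omega(K^{2d-2})$. Hence the anonymous members of $V_K$ also form a space of dimension $\Omega(K^{2d-2})$.

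If $\delta$ is of Bregman type and $g$ is a fixed interior point, then interpolation at the vertices and continuity give
$$\delta(f,q)=\delta(g,q)+\sum_aq_a\big(\delta(f,e_a)-\delta(g,e_a)\big).$$
Such polynomials form a subspace of dimension $O(K^{d-1})$.

If $\delta=\sum_a\ell_a(f_a,q_a)$ for rational $q$, then mixed third differences show that $\partial^f_{12}\partial^f_{23}\partial^f_{31}\delta=0$. This operator maps $P_K$ onto $P_{K-3}$, since each directional derivative maps $P_m$ onto $P_{m-1}$. Its kernel therefore has dimension $O(K^{2d-3})$.

A real vector space is not a union of two proper subspaces. For large $K$, we can thus choose an anonymous $\delta\in V_K$ outside both of these subspaces. Squared L2 error lies in both, so $\|f-q\|_2^2+\varepsilon\delta$ lies in neither, and it is admissible for small $\varepsilon>0$. ∎

For two actions, we need a smooth perturbation whose binomial mean vanishes at every sample size.

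**Lemma C.2.** *There is a smooth function $G:(0,\frac14)\times\mathbb R\to\mathbb R$ such that:*

1. *$G(t,x)=0$ for $x\notin(\frac12,1)$;*
2. *for $x\ge\frac34$, $G(t,x)=\psi(x)$, where $\psi\ge0$ is not identically zero;*
3. *$\mathbb E\,G(t,X/m)=0$ for all $t$ and all $m\ge1$, where $X\sim\mathrm{Binomial}(m,t)$.*

*Proof.* We start with one bump and cancel its mean at each sample size in turn.

**Placing the corrections.** If $n$ has $\nu$ distinct prime factors, inclusion–exclusion shows that any $H$ consecutive integers include at least $H2^{-\nu}-2^\nu$ that are coprime to $n$. The standard divisor bound gives $2^\nu=n^{o(1)}$. Hence, for a sufficiently large $N$ and every $n\ge N$, there is an integer $k_n$ coprime to $n$ with
$$n/2+\sqrt n\le k_n\le n/2+1.1\sqrt n.$$
Take a smooth $\eta:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\eta(0)=1$, and put $\eta_n(x)=\eta\big(2n^2(x-k_n/n)\big)$. We choose $N\ge100$ so large that, for all $n\geq N$, the support of $\eta_n$ lies in $(\frac12,\frac34)$ and $n^22^{-\sqrt n/5}\le1$. Let $\psi:\mathbb R\to[0,1]$ be smooth, nonzero, and supported in $(1-\frac1N,1)$.

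Suppose that $\eta_n(k/m)\ne0$ and $m<2n$. Then $|k/m-k_n/n|<1/(mn)$, so the two fractions are equal. Coprimality now forces $m=n$ and $k=k_n$.

**Choosing their sizes.** For $m\ge N$, recursively define
$$a_m(z)=-\sum_{k=0}^m\frac{\binom mk}{\binom m{k_m}}\,z^{k-k_m}\Big[\psi(k/m)+\sum_{N\le n\le m/2}a_n(z)\,\eta_n(k/m)\Big].\tag{9}$$
Every contributing $k$ is at least $m/2+1.3\sqrt m$. For $\psi$, this follows from $k\ge3m/4$. For $\eta_n$ with $n\le m/2$, it follows from
$$k\ge\frac m2+\frac m{\sqrt n}\Big(1-\frac1{2n^{3/2}}\Big),\qquad\frac m{\sqrt n}\ge\sqrt{2m}.$$
Thus $k-k_m\ge\sqrt m/5$, the ratio of binomial coefficients is at most one, and each $a_m$ is a polynomial. By induction, for complex $|z|\le\frac12$,
$$|a_m(z)|\le m^22^{-\sqrt m/5}\le1,$$
since (9) has at most $m$ nonzero terms and each bracket has modulus at most $m$.

**Summing.** With $z=t/(1-t)\in(0,\frac13)$, set
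$$G(t,x)=\psi(x)+\sum_{n\ge N}a_n(z)\,\eta_n(x).$$
By Cauchy's estimates, each fixed derivative of $a_n$ is $O(n^22^{-\sqrt n/5})$ on $|z|\le\frac13$. Each fixed derivative of $\eta_n$ grows polynomially in $n$. So $G$ is smooth, and the first two properties follow from the supports.

For $m<N$, every $G(t,k/m)$ is zero. For $m\ge N$, the only corrections that are nonzero at a point $k/m$ are those with $n\le m/2$, and $\eta_m$ at $k=k_m$. Thus (9) says exactly that $\sum_k\binom mkz^kG(t,k/m)=0$. Multiplying by $(1-t)^m$ gives the third property. ∎

*Proof of Theorem 5.3, part 2.* Let $\chi\ge0$ be smooth, nonzero, and compactly supported in $(0,\frac14)$. Extending $\chi G$ by zero, define
$$W(t,x)=2(t-x)+\varepsilon\chi(t)G(t,x),\qquad\ell(u,x)=\int_x^uW(t,x)\,dt.$$
For small $\varepsilon>0$, $W$ is strictly decreasing in $x$. Also, $W(t,t)=0$. The loss $L(f,y)=\ell(f_1,q_1)+\ell(f_2,q_2)$ is smooth and satisfies AN, EDS, and ZM.

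**SPA.** The derivative $\partial_u\ell(u,x)=W(u,x)$ has the sign of $u-x$.

**DPA.** For $X\sim\mathrm{Binomial}(m,p)$, the derivative of $\mathbb E\,\ell(u,X/m)$ in $u$ is $\mathbb E\,W(u,X/m)$. This is strictly decreasing in $p$, and it vanishes at $p=u$ by Lemma C.2. It therefore has the sign of $u-p$.

**CPR.** The value $\ell(u,x)$ is the integral of $|W(t,x)|$ over $t$ between $u$ and $x$. Moving $x$ away from $u$ strictly enlarges both the interval and the integrand.

**Not of Bregman type.** Since $G(t,0)=G(t,1)=0$, the loss equals squared L2 error on unanimous datasets. If it were of Bregman type, $L(f,y)-\|f-q\|_2^2$ would therefore be the same for all interior $f$. For interior $q$, taking $f=q$ would show that it is zero. But choose a rational $q_1$ with $\psi(q_1)>0$, and choose $f_1>0$ to the left of the support of $\chi$. Then
$$L(f,y)-\|f-q\|_2^2=-\varepsilon\,\psi(q_1)\int\chi\ne0,$$
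a contradiction. ∎
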